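# The Price of Certainty in Margin Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A margin based active learner asks an expert for some labels and fills in the others itself. We determine how many labels it must ask for, as a function of how many mistakes it may make. For linear separators through the origin, under every isotropic log-concave distribution in $R^d$, labeling a stream of $T$ instances with $M$ expected mistakes takes

$$\Theta\Big(d\ln T\cdot\sqrt{\min\{d,\ \ln(e+d\ln T/M)\}}\Big)$$

labels, for $d^2\le T\le e^d$ and $M\le\sqrt T$. The lower bound holds for all learners, and a margin based Perceptron attains it. We also show that, asymptotically, no smooth problem with $d$ parameters has a worse trade-off per round. In particular, on every such problem the algorithm of Cohn, Atlas and Ladner asks for at most $(8+o(1))d^{3/2}\ln T$ labels.

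## 1 Introduction

An active learner saves labels by declining to ask about instances whose labels it believes it knows. Its basic design decision is how sure it must be before declining.

The *mellow* strategy of Cohn, Atlas and Ladner [5] declines only when the label is implied by earlier ones. It is the basis of disagreement based active learning [14]. Balcan, Broder and Zhang [2] analyzed an *aggressive* alternative, which asks only inside a narrow band around the current separator and labels the other instances automatically. For the uniform distribution on the ball they proved label bounds of $\tilde O(d^{3/2}\log\frac1\epsilon)$ for the mellow strategy and $\tilde O(d\log\frac1\epsilon)$ for the aggressive one. They concluded that aggressiveness is necessary, and asked for precise bounds under log-concave distributions.

That conclusion compares two upper bounds, and it leaves three questions. Is the factor $\sqrt d$ real? What is the cost of each level of caution between the two strategies? Can the gap be larger for other distributions or hypothesis classes?

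Later work gives partial answers. Balcan and Long [3] extended the aggressive bound to log-concave distributions, and Zhang and Chaudhuri [26] extended the method to general classes. In these analyses, leaving only a fraction $e^{-p}$ of the errors outside the band widens the band by a factor $p$. For smooth classes with $d$ parameters, Friedman [9] and Mahalanabis [21] bounded the limiting disagreement coefficient by $O(d^{3/2})$ and $O(d)$ respectively. The latter gives $O(d^2\log d)$ mellow queries each time the stream doubles [14]. Without smoothness the gap can be exponential [12].

Trade-offs between errors and queries or abstentions are studied in other models in [7, 15, 23]. The closest lower bound we know comes from stochastic geometry. Kabluchko [17] showed that the zero cell of an isotropic Poisson hyperplane process has $(1+o(1))\sqrt{2\pi/3}\,d^{3/2}$ facets on average. This amounts to the limiting query rate of the mellow strategy under the uniform distribution.

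**Our Contributions:** We answer the three questions in the realizable case.

- Under *every* isotropic log-concave distribution and for *every* target, the mellow strategy asks for $\Theta(d^{3/2}\ln(1+T/d^{3/2}))$ labels.
- We determine the trade-off between labels and mistakes up to absolute constants. Making $de^{-p}$ mistakes per doubling of the stream costs $\Theta(d\sqrt{\min(p,d)})$ labels per doubling. The upper bound improves the factor $p$ to $\sqrt p$, although the data may have exponential tails. If the instances are available as a pool, this price is paid only once.
- These distributions are the worst case among all smooth problems. For any smooth class with $d$ parameters, we improve the asymptotic mellow bound from $O(d^2\log d)\ln T$ to $8d^{3/2}\ln T$, which is optimal up to the constant. We prove the bound $O(d\sqrt p)$ per round in the same generality.

**Structure of this paper:** Section 2 sets up the model. Section 3 analyzes the mellow strategy, Section 4 proves the lower bound for all strategies, and Section 5 gives the matching procedure. Section 6 treats general smooth problems, and Section 7 lists open problems. The appendices contain the cited facts and two probability estimates.

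## 2 Definitions and Notation

Instances $x_1,\dots,x_T$ are drawn independently from $P$. Until Section 6, $P$ is isotropic log-concave on $R^d$: it has a log-concave density, mean zero and identity covariance. The labels are $y_i=\mathrm{sign}(w^*\cdot x_i)$ for a unit vector $w^*$. The letters $c,C$ denote positive absolute constants that may change from line to line. Until Section 6 we assume that $d$ exceeds an absolute constant.

A *stream learner* sees the instances in order. For each one it either *queries* the label or assigns a label itself. A wrongly assigned label is a *mistake*, and the learner is not told about it. A *pool learner* sees all instances first, queries adaptively, and then assigns the remaining labels.

Let $Q_{\rm str}(T,M)$ be the infimum of the numbers $Q$ such that some stream learner makes, for every $w^*$, at most $Q$ queries and at most $M$ mistakes in expectation. Define $Q_{\rm pool}(T,M)$ likewise. The learners may be randomized and may know $P$. Our procedures will not use $P$.

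Let $\mathbb B$ be the unit ball. The *version space* is
$$V_n=\{w\in\mathbb B: y_i\,w\cdot x_i\ge0\text{ for all }i\le n\}.$$
For $F\subseteq \mathbb B$, the *region of uncertainty* $\mathrm{DIS}(F)$ is the set of $x$ such that $w\cdot x$ takes both signs on $F$. We put
$$\mathrm{rad}(F)=(\mathrm{vol}\,F/\mathrm{vol}\,\mathbb B)^{1/(d-1)}.$$
For a thin circular cone this is about its angle. We also write $h_F(x)=\sup_{w\in F}w\cdot x$, $t_+=\max(t,0)$ and $\psi(x)=1+\|x\|/\sqrt d$.

The mellow strategy queries $x_{n+1}$ exactly when $x_{n+1}\in\mathrm{DIS}(V_n)$. It makes no mistakes, and it can be run by linear programming.

## 3 The Mellow Strategy under Log-concave Distributions

Informally, the version space after $n$ examples has angular radius about $d/n$. A fixed vector in it changes the margin of a typical instance by about $d/n$. But $x$ has length $\sqrt d$, so the vector best aligned with $x$ may change its margin by $d^{3/2}/n$. The first lemma shows that volume alone forces this to happen. It uses the recent solution of the slicing problem [18].

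**Lemma 1.** *Every convex body $F\subseteq\mathbb B$ satisfies $P(\mathrm{DIS}(F))\ge c\min\{1,\sqrt d\,\mathrm{rad}(F)\}$.*

*Proof.* The function $z\mapsto\mathrm{vol}(F\cap(2z-F))$ vanishes outside $F$ and has integral $2^{-d}(\mathrm{vol}\,F)^2$. So for some $z\in F$ the symmetric body $S=(F-z)\cap(z-F)$ has volume at least $2^{-d}\mathrm{vol}\,F$. Since $z+S\subseteq F$, every $x$ with $|z\cdot x|\le b<h_S(x)$ lies in $\mathrm{DIS}(F)$.

For $b\le1$, Lemma 5 gives $P(|z\cdot x|\le b)\ge c_0b$. The set $\{h_S\le b\}$ is $bS^\circ$, where $S^\circ$ is the polar body. By Facts 2 and 3, and $\mathrm{vol}\,\mathbb B\le(C/\sqrt d)^d$,
$$P(h_S\le b)\le\frac{(C_1b/\sqrt d)^d}{\mathrm{rad}(F)^{d-1}} .$$
Take $b=c_1\min\{1,\sqrt d\,\mathrm{rad}(F)\}$. The right side is at most $C_1b(C_1c_1)^{d-1}$, which is at most $c_0b/2$ for small $c_1$. Hence $P(\mathrm{DIS}(F))\ge c_0b/2$. □

Next we bound the volume, using Šidák's inequality in the manner of Gluskin [11].

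**Lemma 2.** *For every $w^*$ and $n\ge Cd$, we have $\mathrm{rad}(V_n)\ge cd/n$ with probability at least $1/2$.*

*Proof.* Let $\sigma=\sqrt d/n$, and let $u$ be Gaussian on $w^{*\perp}$ with covariance $\sigma^2I$. Put $Z_i=|w^*\cdot x_i|/(\sigma\|x_i\|)$ and $\varphi(t)=-\ln\Pr(|N(0,1)|\le t)$. By Fact 4,
$$\Pr_u\big(|u\cdot x_i|\le|w^*\cdot x_i|\text{ for all }i\le n\big)\ge\exp\Big(-\sum_i\varphi(Z_i)\Big).$$
Lemma 5 gives $\Pr(Z_i\le t)\le Ctd/n$. Since $\varphi$ is decreasing and integrable, $\mathbf E\varphi(Z_i)\le Cd/n$. So with probability at least $1/2$ the right side is at least $e^{-C_1d}$.

Also $\Pr(\|u\|>1)\le2^{d/2}e^{-n^2/(4d)}\le e^{-C_1d}/2$ when $n\ge Cd$. The density of $u$ is at most $\sigma^{1-d}$. Hence the set $S$ of vectors $u\perp w^*$ that satisfy the displayed constraints and $\|u\|\le1$ has volume at least $(c\sigma)^{d-1}$. The cone with apex $0$ and base $(w^*+S)/2$ lies in $V_n$ and has volume $2^{-d}\mathrm{vol}(S)/d$. Thus $\mathrm{rad}(V_n)\ge c\sigma\sqrt d$. □

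**Theorem 1.** *For every $w^*$ and $n\ge1$,*
$$\mathbf E\,P(\mathrm{DIS}(V_n))=\Theta(\min\{1,d^{3/2}/n\}).$$
*Hence the mellow strategy makes $\Theta(d^{3/2}\ln(1+T/d^{3/2}))$ queries in expectation.*

*Proof.* For $n\ge Cd$ the lower bound follows from Lemmas 1 and 2. For smaller $n$ it follows because $V_n$ decreases with $n$.

Let $R_n$ be the largest distance from $w^*$ to a unit vector in $V_n$. By Fact 7, $\mathbf ER_n\le Cd/n$. Every $x\in\mathrm{DIS}(V_n)$ has $|w^*\cdot x|\le R_n\|x\|$, so Lemma 5 gives $P(\mathrm{DIS}(V_n))\le C\sqrt dR_n$. Summing over $n$ gives the last claim. □

## 4 A Lower Bound for All Strategies

We now allow mistakes. Define
$$p_{\rm str}=\min\{d,\ \ln(e+d\ln T/M)\},\qquad p_{\rm pool}=\min\{d,\ \ln(e+d/M)\},$$
both equal to $d$ when $M=0$.

The plan is to apply Lemma 1 to a core of the version space. Every hyperplane through the core will leave a sizable part of the version space on each side. The use of centroid bodies for such cores follows Paouris and Werner [22].

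**Lemma 3.** *Let $w^*$ be uniformly random, $2\le q\le d$ and $n\ge Cd^{3/2}$. Consider any rule that sees $n$ labeled examples and a new instance, and either queries that instance or labels it. Then*
$$\Pr(\text{query})+e^{C_2q}\Pr(\text{mistake})\ge c\sqrt q\,d/n,$$
*where $C_2$ is an absolute constant.*

*Proof.* Generate $w^*$ as the direction of a uniform point $W\in\mathbb B$. Given the examples, $W$ is uniform in $V_n$. Let $m$ be its conditional mean. Define a convex body $Z$ by
$$h_Z(x)=\big(\mathbf E_W (x\cdot(W-m))_+^q\big)^{1/q},$$
and let $F=m+Z/2$. Then $F\subseteq V_n$, because $h_Z\le h_{V_n-m}$. By Fact 5, $\mathrm{vol}\,F\ge(c\sqrt{q/d})^d\,\mathrm{vol}\,V_n$. By Lemmas 1 and 2, with probability at least $1/2$ we have $P(\mathrm{DIS}(F))\ge c\sqrt q\,d/n$.

Fix $x\in\mathrm{DIS}(F)$, so that $x\cdot m+h_Z(x)/2>0$. Let $Y=x\cdot(W-m)$. We apply Fact 6 to $Y$, and to $Y$ conditioned on $Y>0$, and obtain $\|Y_+\|_{2q}\le C\|Y_+\|_q$. The Paley–Zygmund inequality for $Y_+^q$ gives
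$$\Pr_W(x\cdot W>0)\ge\Pr_W\big(Y_+\ge\tfrac12\|Y_+\|_q\big)\ge e^{-C_2q}.$$
The same holds for $-x$. So on such an instance the rule either queries, or errs with conditional probability at least $e^{-C_2q}$. □

**Theorem 2.** *For $T\ge d^2$ and $0\le M\le\sqrt T$,*
$$Q_{\rm str}(T,M)\ge c\,d\sqrt{p_{\rm str}}\,\ln T,\qquad Q_{\rm pool}(T,M)\ge c\,d\big(\ln T+\sqrt{p_{\rm pool}}\big).$$

*Proof.* Consider a learner with at most $Q$ expected queries and $M$ expected mistakes for every target.

A standard packing argument gives $Q\ge cd\ln T$ in both models. Take a set $\mathcal W$ of $\lceil T^{d/8}\rceil$ unit vectors at mutual distance at least $T^{-1/4}$, and draw the target uniformly from it. By Lemma 6 and a Chernoff bound, any two of these vectors disagree on more than $8\sqrt T$ instances, except with total probability $|\mathcal W|^2e^{-cT^{3/4}}\le1/4$.

With probability at least $1/4$, this separation holds and the learner makes at most $4Q$ queries and at most $4M$ mistakes. Fix instances and random bits for which the conditional probability of this event is at least $1/4$. At most $2^{4Q}$ outputs are reached within $4Q$ queries, and each is within $4M$ mistakes of at most one target. So $2^{4Q}\ge|\mathcal W|/4$.

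Now let the target be uniform on the sphere. For a stream learner, reveal all past labels and sum Lemma 3 over $Cd^{3/2}\le n<T$. Since $T\ge d^2$,
$$Q+e^{C_2q}M\ge c_2\sqrt q\,d\ln T\qquad(2\le q\le d).$$
If $d\ln T/M$ exceeds a large constant, take $q=\min\{d,\ C_2^{-1}\ln(c_2d\ln T/(2M))\}$. Then $q\ge cp_{\rm str}$, and the term with $M$ is at most half of the right side. Otherwise $p_{\rm str}=O(1)$, and the packing bound suffices.

For a pool learner, fix $i$. Whether $x_i$ is queried, and the label it gets if not, are determined by the instances, the random bits and the other $T-1$ labels. So Lemma 3 applies with $n=T-1$. Summing over $i$ gives $Q+e^{C_2q}M\ge c\sqrt q\,d$, and we conclude in the same way. □

## 5 An Optimal Margin Based Procedure

Suppose the current vector $w$ is at distance $r$ from $w^*$. Under the uniform distribution, a band of width $\sqrt p\,r$ contains all but a fraction $e^{-cp}$ of its errors [2, Lemma 7]. Under a log-concave distribution this can fail, because $(w-w^*)\cdot x$ may have exponential tails.

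We therefore take the Gaussian tail from the randomness of $w$. We use a Perceptron update, as [6] does, and show that the error of $w$ is a sum of many small martingale terms plus a small remainder. The procedure is in Figure 1. It has the form of the generic procedure in [2].

> **Input:** a stream of instances and widths $\omega_k\in[1,\infty]$.
> **Parameters:** constants $A,B\ge1$ and $\eta,\gamma,r_0\in(0,1)$; radii $r_k=r_0\gamma^k$; round lengths $n_k=\lceil Ad/r_k\rceil$.
>
> Query the first $\lceil Ad\rceil$ instances, and find a consistent unit vector $w_0$.
> **iterate** $k=0,1,\dots$
> 1. For each of the next $n_k$ instances $x$: if $|w_k\cdot x|\le B\omega_kr_k\psi(x)$, query $x$; otherwise label it $\mathrm{sign}(w_k\cdot x)$.
> 2. Let $g_k=\frac1{n_k}\sum yx$, summed over the queried instances of this round that $w_k$ misclassifies.
> 3. Let $w_{k+1}=(w_k+\eta g_k)/\|w_k+\eta g_k\|$.
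>
> **end iterate**

**Fig. 1.** Margin based labeling

**Lemma 4.** *There are absolute constants $A,\eta,\gamma,r_0$ such that, for every $\zeta>0$ and all large enough $B$ (depending only on $\zeta$), the following holds. For each $s$ there is an event $\mathcal E_s$, determined before round $s$ and of probability at least $1-(s+1)e^{-5d}$, on which $\|w_s-w^*\|\le2r_s$.*

*Suppose moreover that $1\le p\le d$, $r_s\le1/\sqrt p$, and $\omega_k\ge\sqrt p\,\gamma^{s-k}$ for all $k<s$. Then an independent $x\sim P$ satisfies*
$$\Pr\big(\mathcal E_s,\ w_s\text{ misclassifies }x,\ |w_s\cdot x|>B\sqrt p\,r_s\psi(x)\big)\le\zeta r_se^{-p}.$$

*Proof.* Let $\Pi$ be the projection onto $w^{*\perp}$, let $e_k=\Pi w_k$, and let $H$ be the matrix of Lemma 6. Choose $\eta$ and $\gamma$ so that $G=I-\eta H$ has norm at most $\gamma^3$ on $w^{*\perp}$. Let $\xi_k$ be $g_k$ minus its expectation given the earlier rounds. Let $\mathcal E_k$ be the event that $\|w_0-w^*\|\le r_0$ and $\|\xi_j\|\le c_1r_j$ for all $j<k$, where $c_1$ is a small constant. No constant $c$ or $C$ below depends on $B$.

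*The recursion.* We show by induction that $\|e_k\|\le r_k$ and $w_k\cdot w^*>0$ on $\mathcal E_k$. This implies $\|w_k-w^*\|\le2r_k$.

Assume the claim for $k$, and let $D$ be the set that $w_k$ misclassifies. An unqueried $x\in D$ has $|(w_k-w^*)\cdot x|>B\omega_kr_k$. So for a unit vector $a$, Lemma 6 gives
$$\mathbf E\big[|a\cdot x|;\ x\in D\text{ unqueried}\big]\le\frac{\mathbf E\big[|a\cdot x|\,|(w_k-w^*)\cdot x|;\,D\big]}{B\omega_kr_k}\le\frac{Cr_k}{B\omega_k}.$$
By Lemma 6 again, the conditional mean of $g_k$ is $-He_k+O(r_k^2+r_k/(B\omega_k))$. On $\mathcal E_{k+1}$ the normalizing factor in step 3 is $1+O(r_k)$. Therefore
$$e_{k+1}=Ge_k+\eta\Pi\xi_k+\delta_k,\qquad\|\delta_k\|\le C\Big(r_k^2+\frac{r_k}{B\omega_k}\Big).\tag1$$
If $c_1$ and $r_0$ are small and $B$ is large, then $\|e_{k+1}\|\le\gamma r_k$ and $w_{k+1}\cdot w^*>0$.

*The noise.* On $\mathcal E_k$, the variable $n_k\,a\cdot g_k$ is a sum of $n_k$ conditionally independent terms $Y$. By Lemma 6, each has $\mathbf E[Y^2e^{c|Y|}]\le Cr_k$. Hence
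$$\mathbf E\big[e^{\lambda a\cdot\xi_k}\mid\text{earlier rounds}\big]\le e^{C\lambda^2r_k/n_k}\qquad(|\lambda|\le cn_k).\tag2$$
Chernoff's bound on a $1/2$-net of the sphere shows that $\|\xi_k\|>c_1r_k$ has conditional probability at most $5^de^{-cAd}$. For large $A$ this is at most $e^{-5d}$. By Fact 7, so is the probability that $\mathcal E_0$ fails. This proves the first claim.

*The decomposition.* Put
$$u=\eta\sum_{k<s}G^{s-1-k}\Pi\xi_k1_{\mathcal E_k},\qquad v=w_s-w^*-u.$$
On $\mathcal E_s$ we unroll (1). Using $r_k=r_s\gamma^{k-s}$ and the hypotheses on $\omega_k$ and $r_s$, we get
$$\|v\|\le Cr_s^2+\gamma^{3s}r_0+C\sum_{k<s}\gamma^{3(s-k)}\Big(r_k^2+\frac{r_k}{\omega_k}\Big)\le\frac{Cr_s}{\sqrt p}.\tag3$$
The matrix $G$ is not random, so we can apply (2) one round at a time. For every unit vector $a$ this gives
$$\mathbf Ee^{\lambda a\cdot u}\le e^{C\lambda^2r_s^2/d}\qquad(|\lambda|\le cd/r_s).\tag4$$

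*The mistakes.* Let $b=B\sqrt p\,r_s$ and $\Delta=|(w_s-w^*)\cdot x|$. On the event in the lemma,
$$\Delta=|w_s\cdot x|+|w^*\cdot x|>b\psi(x).$$
First suppose $|v\cdot x|>b/2$. Conditioning on the earlier rounds, (3) and Lemma 6 bound the probability of this case by $Cr_se^{-cBp}$.

Otherwise $|u\cdot x|\ge\Delta/2$. Choose $j\ge0$ with $2^jb\psi(x)<\Delta\le2^{j+1}b\psi(x)$. Then
$$|w^*\cdot x|\le2^{j+1}b\psi(x)\qquad\text{and}\qquad|u\cdot x|>2^{j-1}b\|x\|/\sqrt d.$$
By Lemma 5, the first event has probability at most $C2^jb$. Given $x$, the second has probability at most $2e^{Cp-c2^jBp}$. This follows from (4) with $\lambda=\pm c\sqrt{pd}/r_s$, which is allowed because $p\le d$. The total is at most
$$Cr_s\Big(e^{-cBp}+\sum_{j\ge0}2^jB\sqrt p\,e^{Cp-c2^jBp}\Big).$$
For large $B$ this is at most $\zeta r_se^{-p}$, for all $p\ge1$. □

**Theorem 3.** *For $d^2\le T\le e^d$ and $0\le M\le\sqrt T$,*
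$$Q_{\rm str}(T,M)=\Theta\big(d\sqrt{p_{\rm str}}\,\ln T\big),\qquad Q_{\rm pool}(T,M)=\Theta\big(d\ln T+d\sqrt{p_{\rm pool}}\big).$$
*Both bounds are attained in time polynomial in $d$ and $T$.*

*Proof.* The lower bounds are Theorem 2. For the upper bounds, note that a run has $O(\ln T)$ rounds. The failure of the events $\mathcal E_k$ therefore adds at most $CT\ln T\,e^{-5d}\le e^{-2d}$ to any expected count.

*Streams.* Let $p=p_{\rm str}$. If $p=d$, use the mellow strategy and Theorem 1. Otherwise run Figure 1 with $\omega_k=\infty$ while $r_k>1/\sqrt p$, and with $\omega_k=\sqrt p$ afterwards.

The early rounds contain $O(d\sqrt p)$ instances in all, and make no mistakes. Each later round makes $O(d\sqrt p)$ expected queries by Lemma 5. By Lemma 4 it makes at most $2A\zeta de^{-p}$ expected mistakes on $\mathcal E_k$. For a small constant $\zeta$, the expected total number of mistakes is at most $de^{-p}\ln T\le M$.

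*Pools.* Let $p=p_{\rm pool}$, and split the pool into two halves. Let $s$ be the number of complete rounds that fit in one half. Then $r_s=\Theta(d/T)$, so $r_s\le1/\sqrt p$. Run these rounds on one half with $\omega_k=\max\{1,\sqrt p\,\gamma^{s-k}\}$, and discard the automatic labels. This takes $O(d\sum_k\omega_k)=O(d\ln T+d\sqrt p)$ expected queries.

If $p<d$, label the other half by $w_s$, querying whenever $|w_s\cdot x|\le B\sqrt p\,r_s\psi(x)$. Then exchange the roles of the halves. By Lemmas 4 and 5, the labeling takes $O(d\sqrt p)$ queries and, for small $\zeta$, makes at most $de^{-p}\le M$ mistakes.

If $p=d$, we avoid mistakes altogether. By Lemma 4 and Fact 7, there is $R=O(d/T)$ such that, except with probability $e^{-4d}$, both $w_s$ and all unit vectors in $V_T$ lie within $R$ of $w^*$. Query every instance with $|w_s\cdot x|\le3R\|x\|$. Then query every instance whose label is not yet implied.

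On the good event, the first group lies in $\{|w^*\cdot x|\le4R\|x\|\}$, which contains $O(d^{3/2})$ instances in expectation. We claim that the second group is then empty. All unit vectors within $2R$ of $w^*$ classify the instances outside the first group correctly. Suppose a unit vector farther than $R$ from $w^*$ were consistent with the first group. By convexity, so would be one at distance in $(R,2R]$. That vector would lie in $V_T$, a contradiction. So every vector consistent with the first group gives all the remaining labels correctly. □

For example, when $T$ is polynomial in $d$, allowing one expected mistake in the whole stream lowers the cost from $\Theta(d^{3/2}\ln T)$ to $\Theta(d\sqrt{\ln d}\,\ln T)$. Reaching $O(d\ln T)$ labels requires $\Omega(d\ln T)$ mistakes.

## 6 A General Analysis for Smooth Problems

We now drop both linearity and log-concavity, in the spirit of [9]. The classifiers are $\mathrm{sign}f(w,\cdot)$, where $w$ ranges over a compact subset of $R^d$ with $w^*$ in its interior, and $d\ge1$. We call the problem *smooth* if:

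- $f$ is twice continuously differentiable on $R^d\times R^m$, and the class has finite VC dimension;
- $P$ has a continuous density with compact support, and $\nabla_xf(w^*,x)\ne0$ wherever $f(w^*,x)=0$;
- the error of $w$ is at least a positive constant times $\|w-w^*\|$.

Now $V_n$ is the set of parameters consistent with $n$ labeled examples, and $\mathrm{DIS}(V_n)$ is the set of instances on which they disagree.

The *$p$-cautious rule* queries $x$ if each label is predicted by at least a fraction $e^{-p}$ of the volume of $V_n$. Otherwise it assigns the majority label. Weighted votes that abstain in this way appear in [8].

**Theorem 4.** *Every smooth problem with $d$ parameters satisfies the following.*

*(a) $\limsup_n n\,\mathbf EP(\mathrm{DIS}(V_n))\le8d^{3/2}$. Hence the mellow strategy makes at most $(8+o(1))d^{3/2}\ln T$ queries in expectation.*

*(b) For every $p\ge1$, the $p$-cautious rule applied to a new instance satisfies*
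$$\limsup_n\ n\big(\Pr(\text{query})+e^p\Pr(\text{mistake})\big)\le Cd\sqrt p,$$
*where $C$ is an absolute constant.*

We first pass to a limit in which the version space is a random polytope. For (a), we write a direction as a nonnegative combination of constraints. For (b), we do so only for the constraints that are strongly correlated with that direction, and use concentration for the others.

*Proof.* **The local limit.** In this step only, constants may depend on the problem. Let $a(x)=\nabla_wf(w^*,x)$. For bounded $u$, uniformly on the support of $P$,
$$nf(w^*+u/n,x)=nf(w^*,x)+a(x)\cdot u+O(1/n).\tag5$$
By the coarea formula, $P(|f(w^*,x)|\le t)=O(t)$. The same formula shows that $n$ times the law of $(a(x),nf(w^*,x))$ converges vaguely to $\mu\otimes\text{Lebesgue}$, for a finite measure $\mu$ of bounded support. In particular, $n$ times the error of $w^*+u/n$ tends to $\int|a\cdot u|\,d\mu$. By the third assumption, $\mu$ is not concentrated on a proper subspace.

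Neither rule is affected by a linear change of parameters. By Fact 8 we may therefore assume $\int aa^\top/\|a\|\,d\mu=I/2$. Let $\rho$ be the sum of the images of the measure $\|a\|\,\mu(da)$ under $a\mapsto a/\|a\|$ and $a\mapsto-a/\|a\|$. Then $\rho$ is an even measure on the sphere, with
$$\int\theta\theta^\top d\rho=I\qquad\text{and total mass }d.\tag6$$
By (5), the constraints that the examples impose on $u$ converge in law to halfspaces $\{\theta\cdot u\le t\}$. The pairs $(\theta,t)$ form a Poisson process $X$ of intensity $\rho(d\theta)\,dt$ on $t>0$. Let $K$ be the intersection of these halfspaces. By Fact 10 it is a polytope whose diameter has finite moments.

Let $R_n$ be the radius of $V_n$ around $w^*$. Parameters within distance $r$ of $w^*$ disagree only where $|f(w^*,x)|=O(r)$, a set of mass $O(r)$. So Fact 9 applies, and $nR_n$ has an exponential tail uniformly in $n$.

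Together with (5), this lets us couple the samples with $X$ so that $n(V_n-w^*)$ lies between $(1-o(1))K$ and $(1+o(1))K$, in probability. Its support function and the quantiles of its linear functionals then converge to those of $K$. Queries and mistakes occur only on a set of mass $O(R_n)$, so expectations converge too.

Let $\tau(a)$ be the value that $a\cdot u$ exceeds on a fraction $e^{-p}$ of the volume of $K$. In the limit, an instance $(\theta,t)$ is

- uncertain if $t<h_K(\theta)$,
- queried by the cautious rule if $-\tau(-\theta)\le t\le\tau(\theta)$, and
- mislabeled by that rule if $t<-\tau(-\theta)$.

Since $\rho$ is even, the limits in (a) and (b) are respectively
$$\int\mathbf Eh_K(\theta)\,d\rho\qquad\text{and}\qquad\int\mathbf E\,\ell(\tau(\theta))\,d\rho,\qquad\text{where }\ell(z)=z+e^p(-z)_+.\tag7$$
By (6), it suffices to prove $\mathbf Eh_K(a)\le8\sqrt d$ and $\mathbf E\ell(\tau(a))\le C\sqrt p$ for every unit vector $a$.

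**Part (a).** We use a one-sided form of the randomized Kaczmarz method [25]. List $X$ as $(\theta_j,t_j)$ with $t_1<t_2<\cdots$. The $\theta_j$ are independent with law $\rho/d$, they are independent of the $t_j$, and $\mathbf Et_j=j/d$. Put
$$a_0=a,\qquad\lambda_j=(\theta_j\cdot a_{j-1})_+,\qquad a_j=a_{j-1}-\lambda_j\theta_j.$$
Then $\|a_j\|^2=\|a_{j-1}\|^2-\lambda_j^2$. By (6) and evenness,
$$\mathbf E\|a_j\|^2=\Big(1-\frac1{2d}\Big)^j,\qquad\mathbf E\lambda_j\le\frac{\mathbf E\|a_{j-1}\|}{2\sqrt d}\le\frac1{2\sqrt d}\Big(1-\frac1{4d}\Big)^{j-1}.$$
So $a=\sum_j\lambda_j\theta_j$ almost surely, and every $u\in K$ satisfies $a\cdot u\le\sum_j\lambda_jt_j$. Therefore
$$\mathbf Eh_K(a)\le\frac1{2d^{3/2}}\sum_{j\ge1}j\Big(1-\frac1{4d}\Big)^{j-1}=8\sqrt d.$$

**A comparison principle.** For $u\in K$, let $X-u$ consist of the pairs $(\theta,t-\theta\cdot u)$. We claim that if $u$ is uniform in $K$, then $X-u$ has the law of $X$.

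Indeed, the unoriented hyperplanes form a translation invariant process. Moreover $u\in K(X)$ exactly when $-u\in K(X-u)$, and the two cells then have equal volume. So for any $\Phi\ge0$,
$$\int\mathbf E\,\frac{1_{u\in K}\,\Phi(X-u)}{\mathrm{vol}\,K}\,du=\int\mathbf E\,\frac{1_{-u\in K}\,\Phi(X)}{\mathrm{vol}\,K}\,du=\mathbf E\Phi(X).$$
The same holds for a tuple of $k$ independent copies of $X$, with $K$ replaced by the intersection of their cells. That intersection has the law of $K/k$.

Call a function $U$ of such a tuple an *estimate with slope $a$* if shifting by any $u$ in the common cell decreases it by $a\cdot u$. For any nonnegative loss $L$, we then have
$$\mathbf EL(U)=\mathbf E\,\mathbf E_uL(U-a\cdot u).$$
For the squared loss, the inner expectation is minimized by the mean of $a\cdot u$. For the loss $\ell$, it is minimized by the upper $e^{-p}$ quantile. Both minimizers are themselves estimates with slope $a$. (This is Pitman's classical argument for location parameters.) Writing $m$ for the centroid of $K$, we conclude that every estimate with slope $a$ based on $k$ copies satisfies
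$$\mathbf E(a\cdot m)^2/k^2\le\mathbf EU^2,\qquad\mathbf E\ell(\tau(a))/k\le\mathbf E\ell(U).\tag8$$

**The centroid.** Take independent copies $X_1,X_2,X_3$. From now on $m$ is the centroid of the cell of $X_1$. Let $\sigma^2=\max_{\|a\|=1}\mathbf E(a\cdot m)^2$, which is finite.

Let $J$ be the set of pairs in $X_2$ with $t<\theta\cdot m$. Membership in $J$ is unchanged by shifts. Given $m$, the directions in $J$ form a Poisson process of intensity $(\theta\cdot m)_+\,d\rho$. For a unit vector $a$, the quantity
$$a\cdot m-2\sum_Ja\cdot\theta$$
is an estimate with slope $a$. By (6) it has conditional mean zero, and its second moment is $2\int(a\cdot\theta)^2\,\mathbf E|\theta\cdot m|\,d\rho\le2\sigma$. By (8), $\sigma^2/4\le2\sigma$. Hence $\sigma\le8$.

**Part (b).** Let $N=\sup_{\|a\|=1}\mathbf E\ell(\tau(a))$, which is finite. Fix a unit vector $a$. Put $\kappa=1/(4\sqrt p)$ and $g(\theta)=(a\cdot\theta)1_{|a\cdot\theta|\le\kappa}$. By (6), $a=a'+a''$, where
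$$a'=\int g(\theta)\,\theta\,d\rho,\qquad a''=2\int_{a\cdot\theta>\kappa}(a\cdot\theta)\,\theta\,d\rho.$$

For $a'$ we use the following estimate, which has slope $a'$:
$$U_1=a'\cdot m-2\sum_Jg(\theta)+4\sqrt p\sum_Jg(\theta)^2+\sqrt p.$$
The first two terms cancel in conditional expectation, so $\mathbf EU_1\le(2\sigma+1)\sqrt p\le17\sqrt p$. Put $z=-2\sqrt p\,g(\theta)$. Then $|z|\le1/2$, so $e^{-z-z^2}\le1-z$. The exponential formula for Poisson processes gives
$$\mathbf E\big[e^{-\sqrt pU_1}\mid m\big]=e^{-p}\exp\int\big(e^{-z-z^2}-1+z\big)(\theta\cdot m)_+\,d\rho\le e^{-p}.$$
Thus $\mathbf E(-U_1)_+\le e^{-p}$, and $\mathbf E\ell(U_1)\le18\sqrt p$.

For $a''$, let $J'$ be the set of pairs in $X_2$ with $a\cdot\theta>\kappa$ and $0\le t-\theta\cdot m\le100$. Membership in $J'$ is also unchanged by shifts. Put
$$v=\frac1{50}\sum_{J'}(a\cdot\theta)\,\theta,\qquad U_2=\frac1{50}\sum_{J'}(a\cdot\theta)\,t.$$
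A shift by $u$ leaves $v$ unchanged and decreases $U_2$ by $v\cdot u$. Since $U_2\ge0$,
$$\mathbf E\ell(U_2)=\mathbf EU_2\le2(100+\sigma)\int_{a\cdot\theta>\kappa}a\cdot\theta\,d\rho\le\frac{108}\kappa=432\sqrt p.$$

Next we show that $v$ is close to $a''$. Given $m$, the admissible values of $t$ for a direction $\theta$ form an interval of length $100(1-\chi(\theta))$, where $0\le\chi(\theta)\le|\theta\cdot m|/100$. So the conditional variance of $v$, summed over coordinates, is at most $2/100$. Its conditional mean differs from $a''$ by $2\int_{a\cdot\theta>\kappa}(a\cdot\theta)\chi(\theta)\,\theta\,d\rho$. By (6), $\|\int\phi\,\theta\,d\rho\|^2\le\int\phi^2d\rho$ for every function $\phi$. Hence
$$\mathbf E\|a''-v\|^2\le\frac2{100}+\frac{2\sigma^2}{100^2}\le\frac1{25}.$$

Finally, let $U_3$ be the quantile $\tau(a''-v)$ computed in the cell of $X_3$. By independence and homogeneity, $\mathbf E\ell(U_3)\le N\,\mathbf E\|a''-v\|\le N/5$.

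The sum $U_1+U_2+U_3$ is an estimate with slope $a'+v+(a''-v)=a$. Since $\ell$ is subadditive, (8) gives
$$N/3\le450\sqrt p+N/5.$$
So $N\le C\sqrt p$, as required. □

Theorem 1 and Lemma 3 show that linear separators attain both bounds up to constants.

Part (b) describes one round of the generic procedure of [2]. Given $n$ correct labels, with $n$ large, the next $n$ instances cost $O(d\sqrt p)$ queries and $O(d\sqrt p\,e^{-p})$ mistakes. Suppose we run a fixed number $k$ of doubling rounds, treat the assigned labels as correct, and take $p=C\ln(ekd/\delta)$. With probability at least $1-\delta$ no mistake occurs. The expected number of queries before the first mistake is $O(kd\sqrt{\ln(ekd/\delta)})$.

**Note:** By the Mecke formula, the first integral in (7) is the expected number of facets of $K$. So the zero cell of *every* nondegenerate stationary Poisson hyperplane process in $R^d$ has at most $8d^{3/2}$ facets on average. By [17], the isotropic process is extremal up to a constant factor.

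## 7 Discussion and Open Problems

All our results concern noiseless labels, and it would be interesting to find the trade-off under the noise conditions of [2]. The upper bound in Theorem 3 assumes $T\le e^d$, because Figure 1 does not recover from a failed round.

Theorem 4 is asymptotic, and the rate of convergence depends on the problem. Part (b) also assumes that earlier labels are correct, and we do not claim that its rule is efficient for general classes. An efficient procedure with the same guarantee that recovers from its own mistakes remains to be found. We also do not know whether the uniform distribution is exactly the worst case in part (a).

## A Useful Facts

**Fact 1** ([4, 20]). Marginals of isotropic log-concave distributions are isotropic log-concave. In dimension at most three, such a density is at most $Ce^{-c\|z\|}$ everywhere, and at least $c$ on $\{\|z\|\le c\}$.

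**Fact 2** (slicing theorem [18]; see [4] for this form). An isotropic log-concave density on $R^d$ is at most $C^d$.

**Fact 3** (Blaschke–Santaló; see [4]). A symmetric convex body $S$ satisfies $\mathrm{vol}(S)\,\mathrm{vol}(S^\circ)\le(\mathrm{vol}\,\mathbb B)^2$.

**Fact 4** ([24]). A centered Gaussian vector $u$ satisfies $\Pr(|u\cdot x_i|\le b_i\text{ for all }i)\ge\prod_i\Pr(|u\cdot x_i|\le b_i)$.

**Fact 5** ([13]). Let $W$ be uniform in a convex body $K$ with $0$ in its interior, let $q>1$, and let $h_Z(x)=\|(x\cdot W)_+\|_q$. The ratio $\mathrm{vol}\,Z/\mathrm{vol}\,K$ is minimized by $K=\mathbb B$. Computing it for the ball shows that it is at least $(c\sqrt{q/d})^d$ when $2\le q\le d$.

**Fact 6** (Borell, Grünbaum; see [4]). A real log-concave variable $Y$ satisfies $\|Y\|_{2q}\le C\|Y\|_q$ for $q\ge1$, and $\Pr(Y>\mathbf EY)\ge1/e$.

**Fact 7** ([3]). Under an isotropic log-concave distribution, with probability at least $1-\delta$, every unit vector consistent with $n$ examples lies within $C(d+\ln\frac1\delta)/n$ of $w^*$.

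**Fact 8** ([19]). Let $\mu$ be a finite measure on $R^d$ with bounded support, not concentrated on a proper subspace. There is an invertible matrix $\Lambda$ with $\int(\Lambda a)(\Lambda a)^\top/\|\Lambda a\|\,d\mu=I/2$, the integrand being zero at $a=0$.

**Fact 9** ([10]; see also [14]). Let a class have VC dimension $V$. Suppose that, for some $\vartheta\ge1$ and all $r>0$, the classifiers of error at most $r$ disagree on a set of mass at most $\vartheta r$. Then with probability at least $1-\delta$, every classifier consistent with $n$ examples has error at most $C(V\ln(e\vartheta)+\ln\frac1\delta)/n$.

**Fact 10** (see [16]). If the normals of a stationary Poisson hyperplane process span $R^d$, the cell containing the origin is almost surely a polytope, and its diameter has finite moments of all orders.

**Fact 11** ([1]; see [4] for densities that are not even). If $f$ is a log-concave density with $f(0)>0$, then $z\mapsto(\int_0^\infty t^3f(tz)\,dt)^{-1/4}$ is convex and positively homogeneous.

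## B Probability Estimates for Log-concave Distributions

**Lemma 5.** *For a unit vector $w$ and $b>0$,*
$$P(|w\cdot x|\le b)\ge c\min(b,1)\qquad\text{and}\qquad P(|w\cdot x|\le b\psi(x))\le Cb.$$

*Proof.* The first bound follows from Fact 1. Applied to a plane containing $w$ and a unit vector $a$, Fact 1 also gives $\mathbf E[1+(a\cdot x)^2;\,|w\cdot x|\le t]\le Ct$. Averaging over an orthonormal basis gives $\mathbf E[\psi^2;\,|w\cdot x|\le t]\le Ct$. Splitting according to $2^j\le\psi<2^{j+1}$, we bound the second probability by $\sum_{j\ge0}C2^{j+1}b/4^j$. □

**Lemma 6.** *There is a symmetric matrix $H$, depending only on $P$ and $w^*$, with $Hw^*=0$ and all eigenvalues on $w^{*\perp}$ in $[c,C]$, such that the following holds. Let $w$ and $a$ be unit vectors, let $r=\|w-w^*\|$, and let $D$ be the set that $w$ misclassifies. Then*
$$P(D)\ge cr,\qquad\mathbf E\big[e^{c|a\cdot x|};D\big]\le Cr,\qquad\big\|\mathbf E[yx;D]+Hw\big\|\le Cr^2.$$

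*Proof.* Let $H$ be the integral of $xx^\top$ against the density of $P$ over the hyperplane $w^{*\perp}$. The eigenvalue bounds follow from Fact 1 in two dimensions.

Write $w=w^*\cos\phi_0+v\sin\phi_0$, where $v\perp w^*$ is a unit vector and $r\le\phi_0\le\pi r/2$. Choose a unit vector $v'$ orthogonal to $w^*$ and $v$ such that the three span a space containing $a$. Let $f$ be the marginal density on that space.

Put $v_\phi=v\cos\phi-w^*\sin\phi$. Up to a null set, $D$ projects to the points $x=sv_\phi+zv'$ with $0<\phi<\phi_0$ and $s,z\in R$. The volume element is $|s|\,ds\,dz\,d\phi$, and the label is $y=-\mathrm{sign}(s)$. Fact 1 now gives the first two bounds.

For the third, the same coordinates give
$$\mathbf E[y\,a\cdot x;D]=-\int_0^{\phi_0}\Psi(\phi)\,d\phi,\qquad\Psi(\phi)=\iint s\,(a\cdot x)f(x)\,ds\,dz,$$
and $\Psi(0)=a^\top Hv$. In polar coordinates for $(s,z)$,
$$\Psi(\phi)=\int_0^{2\pi}(a\cdot\theta)\,I(\theta)\cos\beta\,d\beta,$$
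where $\theta=v_\phi\cos\beta+v'\sin\beta$ and $I(\theta)=\int_0^\infty t^3f(t\theta)\,dt$.

By Fact 1, $c\le I\le C$ on the sphere. By Fact 11, $I^{-1/4}$ is convex and homogeneous, hence $C$-Lipschitz. So $I$ is $C$-Lipschitz on the sphere, and $\Psi$ is $C$-Lipschitz too. Therefore
$$\mathbf E[y\,a\cdot x;D]=-\phi_0\,a^\top Hv+O(\phi_0^2).$$
Since $Hw=Hv\sin\phi_0$, the third bound follows. □
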